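# Minimum Bandwidth for Nash Equilibrium Seeking in Structured Strongly Monotone Games, up to a Tight Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bits per second the links of a connected undirected network must carry for $N$ players to approach a Nash equilibrium (NE) at a prescribed asymptotic exponential rate $\gamma$. The game mapping is strongly monotone, Lipschitz, and differentiable at the NE. Each cost depends on the other players through a known integer linear map, as in network games and aggregative games. Algorithms are deterministic, follow fixed transmission schedules, and are charged their long-run average bit rate. The minimum bandwidth is shown to lie between $\chi\gamma\log_2e$ and $O(\chi\gamma\log N)$, where $\chi$ is the largest ratio of the rank of the interaction across a cut to the number of links in that cut. Neither bound involves the condition number, and the lower bound is exact on trees. For general interaction patterns the logarithm cannot be removed, even on planar graphs. Finally, it is undecidable whether the minimum bandwidth equals $\gamma\log_2e$.

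## 1 Introduction

In distributed NE seeking, every player knows only its own cost and learns about the others over a network [2, 3]. Practical links carry finitely many bits per second, so messages have to be quantized. Nekouei, Nair and Alpcan [4] analyzed quantized gradient play when all players hear each other. Chen, Ma, Liang and Li [1] treated connected graphs and obtained exponential convergence at any positive bandwidth. They showed that a bandwidth $c_1\gamma+c_2$ suffices for the rate $\gamma$, compared it with the rate-distortion value $\gamma\log_2e$, and left the minimum bandwidth for a given rate open [1, Remark 5].

Later work allows general compressors [5] and shortens each message to logarithmically many bits in the dimension [6]. These results are sufficient conditions for particular algorithms, and their rates deteriorate with the condition number and the size of the game. Moreover, in [1, 5, 6] every player estimates the whole action profile, whereas in many applications a cost depends only on a few rivals or on an aggregate. Exploiting this is not straightforward. The equilibrium action of one player still depends on all costs, and an ill-conditioned game transmits this dependence over long distances.

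This paper treats all integer linear interaction patterns at once. We consider strongly monotone Lipschitz games and, beyond [1], assume that the game mapping is differentiable at the NE. Rates are asymptotic, algorithms are deterministic with fixed schedules, and bandwidth is the long-run average used in [1]. The main contributions are the following.

1) The minimum bandwidth lies between $\chi\gamma\log_2e$ and $O(\chi\gamma\log N)$ for an explicit cut ratio $\chi$, with an absolute implied constant. On trees it equals $\chi\gamma\log_2e$.

2) If actions are scalar and players interact only with their neighbors, $O(\gamma\log N)$ bits per second suffice on every graph and for every condition number. The design in [1] uses at least $N\gamma\log_2e$. If peak rates are charged instead of averages, our upper bounds hold with $\log^4N$ in place of $\log N$.

3) There are planar graphs and interaction patterns on which every algorithm needs $\Omega(\chi\gamma\log N)$ bits per second.

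4) No procedure decides from the graph and the pattern whether the minimum bandwidth equals $\gamma\log_2e$. Hence no effectively constructed cut formula or finite rational linear program gives the minimum in general.

Several tools come from earlier work. Bit lower bounds for optimization go back to [7], and compressed Newton methods that avoid the condition number appear in [8, 9]. That inversion preserves graph-induced rank structure is known in numerical linear algebra [10]. Our routing uses Räcke's trees [11, 12]. The closest approximate cut theorems are those for function computation [13] and for multicast [14], the latter also by Räcke's trees. For undirected multiple unicast with $k$ sessions, a gap $\Omega(\sqrt{\log k})$ between cuts and coding is given in [15]. Our lower bounds adapt the index problem [16], the diamond graphs of [17], and causally conditioned entropy [18]. The last result rests on Yashfe's theorem [21] and on constructions of Chan and Grant [19] and Chan and Yeung [20]. Exact solvability of network coding was shown undecidable in [22].

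Section 2 formulates the problem and Section 3 designs the algorithm. Section 4 contains the main results. An example and conclusions follow in Sections 5 and 6, and one lemma is proved in the Appendix.

*Notation:* $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms and their operator norms. The $e_j$ are the standard basis vectors, $H$ is entropy in bits, and $\lfloor\cdot\rfloor$ acts entrywise. For a set $S$ of players, $S^c$ is its complement, $\partial S$ is the set of edges between $S$ and $S^c$, and $\Pi_S$ is the $n\times n$ projection onto the coordinates of $S$. The submatrix $A_{S,S'}$ has the rows of $S$ and the columns of $S'$. Throughout,
$$R=\gamma\log_2e,\qquad\text{so that}\qquad e^{-\gamma t}=2^{-Rt}.$$

## 2 Problem statement

The players $\mathcal V=\{1,\dots,N\}$, $N\ge2$, are the vertices of a connected undirected graph $\mathcal G$. Each edge provides a link in each direction. Player $i$ has an action $x_i\in\mathbb R^{n_i}$ and a cost $J_i:\mathbb R^n\to\mathbb R$, where $n=\sum_in_i$. A profile $x^*$ is an NE if each $x_i^*$ minimizes $J_i(\cdot,x^*_{-i})$.

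**Definition 1.** An *interaction pattern* is a list $D=\mathrm{col}\{D_i\}_{i\in\mathcal V}$ of matrices $D_i\in\mathbb Z^{\nu_i\times n}$ such that $D_i$ vanishes on the columns of $x_i$.

**Assumption 1.** Each $J_i$ is differentiable in $x_i$ and depends on $x$ only through $x_i$ and $D_ix$.

In a network game, $D_i$ selects the actions of the rivals of $i$. In an aggregative game, $D_ix=\sum_{j\ne i}x_j$.

**Assumption 2.** The game mapping $F=\mathrm{col}\{\nabla_{x_i}J_i\}_{i\in\mathcal V}$ is $\mu$-strongly monotone and $\theta$-Lipschitz, where $0<\mu<\theta$. Its zero $x^*$, which is the unique NE, satisfies $\|x^*\|\le M$, where $M>0$.

**Assumption 3.** $F$ is differentiable at $x^*$.

A game satisfying Assumptions 1–3 is *admissible*. All players know $\mathcal G,D,\mu,\theta,M$, and only player $i$ knows $J_i$.

**Remark 1.** Assumption 3 is generic. Under Assumption 2, $F$ is a bi-Lipschitz bijection of $\mathbb R^n$. By Rademacher's theorem, Assumption 3 therefore holds after adding almost any linear terms $c_i^Tx_i$ to the costs.

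**Definition 2.** An *algorithm* fixes, for each link $(j,i)$ and independently of the game, sampling instants $t_k^{ji}$ without accumulation point and message lengths $r_{ji}(k)$. Each message is a measurable function of the sender's cost and of the messages it received strictly earlier. The action $x_i(t)$ is a measurable function of $J_i$ and of the messages received up to time $t$. The *bandwidth* is
$$\mathcal B=\max_{(j,i)}\ \limsup_{t\to\infty}\frac1t\sum_{t_k^{ji}\le t}r_{ji}(k).$$
The algorithm has *rate* $\gamma>0$ if $\|x(t)-x^*\|=O(e^{-\gamma t})$ for every admissible game, with a constant that may depend on the game. The *minimum bandwidth* $\mathcal B^*(\gamma)$ is the infimum of $\mathcal B$ over all algorithms of rate $\gamma$.

Measurability refers to the $\sigma$-algebra generated by the values of the cost. Fixing the schedule prevents the timing of messages from carrying uncounted information. Local computation and coding are unrestricted.

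**Definition 3.** The *cut rank* of $S\subseteq\mathcal V$ and the *cut ratio* are
$$d(S)=\operatorname{rank}D_{S,S^c},\qquad \chi=\max_{\emptyset\ne S\subsetneq\mathcal V}\frac{d(S)}{|\partial S|}.$$

## 3 Algorithm design

The players take Newton steps, each of which gains $m$ bits of accuracy. Each step is computed along a tree, and the tree changes from step to step to spread the load. All other traffic is either independent of $m$ or occurs only finitely often.

**Virtual trees.** A *virtual tree* is a finite tree in which $N$ distinct nodes are labelled by the players. Every node is hosted by a player, and the node labelled $i$ is hosted by $i$. Every tree edge $a$ is assigned a path in $\mathcal G$ between the hosts of its ends. Deleting $a$ splits the players into sets $S_a$ and $S_a^c$. The *load* of an edge of $\mathcal G$ is the sum of $|\partial S_a|$ over the tree edges whose paths use it. A list of $p$ virtual trees has *congestion* $\alpha$ if the load of every edge, averaged over the list, is at most $\alpha$.

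**Lemma 1** (Räcke). There is an absolute constant $c$ such that every connected graph on $N\ge2$ vertices has

(a) a list of virtual trees with congestion $c\log_2N$ [11];

(b) a list with congestion $c\log_2^3N$ whose members share one labelled tree of diameter at most $c\log_2N$, and differ only in hosts and paths [12].

The cited results give probability distributions. Lists are obtained by approximating the probabilities by rationals. If $\mathcal G$ is a tree, then $\mathcal G$ itself is a virtual tree with congestion $1$.

**Quantized communication on a virtual tree.** Let $\mathcal A$ be the space of $n\times n$ matrices $A$ such that, for every $i$,
$$v_i=0,\ D_iv=0\quad\Longrightarrow\quad(Av)_i=0,$$
and let $\mathcal A_+=\{A\in\mathcal A:A+A^T\succeq\mu I\}$. If $A\in\mathcal A_+$, then $\|A^{-1}\|\le2/\mu$ and every principal submatrix of $A$ is invertible.

Suppose that all players know $A\in\mathcal A_+$ and that player $i$ holds the block $b_i$ of a vector $b$. Player $i$ wants
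$$W_ib:=\mathrm{col}\{v_i,D_iv\},\qquad v=-A^{-1}b .$$
For an oriented tree edge $a$, let $S_a$ be the players on the side of its head. Let the rows of $P_a$ be an orthonormal basis, chosen by a common rule, of the span of the rows of $W_i\Pi_{S_a^c}$, $i\in S_a$. The edge $a$ carries an approximation of $P_ab$, with a quantization step $\Delta$.

(i) Encoder: For $a=(u,u')$, the host of $u$ uses the values it has received to evaluate
$$P_ab=P_a\Pi_ub+\sum_{a'}P_aP_{a'}^T(P_{a'}b).\tag{1}$$
Here $a'$ ranges over the edges entering $u$ other than $(u',u)$, and $\Pi_u=0$ if $u$ is unlabelled. The host rounds the entries to $\Delta\mathbb Z$ and sends them along the path of $a$.

(ii) Decoder: With $a'$ ranging over all edges entering node $i$, player $i$ evaluates
$$W_ib=W_i\Pi_ib+\sum_{a'}W_iP_{a'}^T(P_{a'}b).\tag{2}$$

**State and updates.** Player $i$ plays $x_i$ and stores the exact value of $D_ix$, so it can evaluate $F_i(x)$. All players store a scale $r$ and a matrix $A\in\mathcal A_+$. Initially $x=0$, $r=\theta M$ and $A=\mu I$. Time is divided into frames of length $T$, which use the trees of a fixed list cyclically. To *flood* a message is to send it to all players along a fixed spanning tree of $\mathcal G$.

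A *Newton frame* has three steps.

(N1) Run (1)–(2) with $b=F(x)$ and $\Delta=2^{-m-m_0}r$. Player $i$ obtains estimates $\hat v_i$ of $v_i$ and $\hat y_i$ of $D_iv$.

(N2) Player $i$ rounds $\hat v_i/\Delta$ to an integer vector $q_i$ and floods $q_i$ modulo $Q$. It recovers $D_iq$ as the integer vector nearest to $\hat y_i/\Delta$ that has the correct residues.

(N3) Player $i$ floods one bit saying whether $\|F_i(x+\Delta q)\|_\infty\le2^{-m}r$. If all tests pass, set $x\leftarrow x+\Delta q$ and $r\leftarrow2^{-m}r$. Otherwise keep $x$ and $r$, and perform a repair before the next Newton frame.

A *repair* has two steps.

(R1) Repeat $k_0$ times: flood the vector $\hat F$ obtained by rounding $F(x)$ to $\beta r\mathbb Z^n$, and set $x\leftarrow x-(\mu/\theta^2)\hat F$. Then set $r\leftarrow r/2$.

(R2) Flood the matrix with columns $(F(x+re_j)-F(x))/r$, with entries rounded to $(\delta/n)\mathbb Z$. Project it onto $\mathcal A$ in the Frobenius norm. If the result lies in $\mathcal A_+$, it replaces $A$.

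Every frame reserves the slots needed by (N1)–(N3) for its tree. A repair is sent through the flooding slots of as many consecutive frames as it needs, and unused slots are filled with zeros. The schedule is therefore periodic and independent of the game.

**Parameter design.** Let $K$ be the constant of Lemma 2 below.

(i) Choose an integer $m\ge1$, and set $T=m/R$ and $\delta=2^{-m}\mu/(8\sqrt n)$.

(ii) Choose integers $m_0\ge0$ and $Q$ with
$$\theta\sqrt n\,(K+1)2^{-m_0}\le\tfrac12,\qquad Q>2K+2(K+1)\max_i\|D_i\|_\infty.\tag{3}$$

(iii) With $\varrho=\sqrt{1-\mu^2/\theta^2}$, choose $\beta>0$ and an integer $k_0$ with
$$\theta\sqrt n\left(\frac{\varrho^{k_0}}{\mu}+\frac{\mu\beta}{\theta^2(1-\varrho)}\right)\le\frac12.\tag{4}$$

## 4 Main results

Subsection 4.1 analyzes the algorithm and Subsection 4.2 bounds the minimum bandwidth. Subsection 4.3 shows how far these bounds can be sharpened.

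### 4.1 Convergence analysis

Although $A^{-1}$ is dense in general, its rank across each cut is bounded by that of the pattern.

**Lemma 2.** The identities (1) and (2) hold, and $P_a$ has at most $d(S_a)$ rows. Suppose that $\|b\|_\infty\le r$ and $\Delta=2^{-k}r$ for an integer $k\ge0$. Then every transmitted entry fits in $k+K$ bits, and player $i$ obtains $W_ib$ with error at most $K\Delta$ in the maximum norm. The integer $K$ depends only on $D$, $\mu$ and the list of trees.

*Proof.* Let $b_S=0$ and $v=-A^{-1}b$, and suppose that $D_{S,S^c}v_{S^c}=0$. By the definition of $\mathcal A$, the rows of $A$ belonging to $S$ annihilate $\Pi_{S^c}v$. Hence $A_{S,S}v_S=(Av)_S=0$. This gives $v_S=0$, and then $W_ib=0$ for all $i\in S$. So the map $b_{S^c}\mapsto(W_ib)_{i\in S}$ vanishes on a subspace of codimension at most $d(S)$, which bounds the number of rows.

In (1), the sets $S_{a'}^c$ and the label of $u$ partition $S_a^c$. Since $S_a\subseteq S_{a'}$, the rows of $P_a\Pi_{S_{a'}^c}$ lie in the row space of $P_{a'}$. As $P_{a'}=P_{a'}\Pi_{S_{a'}^c}$, it follows that $P_a\Pi_{S_{a'}^c}=P_aP_{a'}^TP_{a'}$. Summing over the partition proves (1). The proof of (2) is the same, using $i\in S_{a'}$.

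Let the tree have $E$ edges. The matrices $P_aP_{a'}^T$ have norm at most one, and each rounding adds an error of norm at most $\sqrt n\Delta$. By induction over the subtree behind $a$, the message on $a$ has error at most $E\sqrt n\Delta$. Its norm is thus at most $\sqrt n(1+E)2^k\Delta$, which bounds its length. The output error follows from (2) and $\|W_i\|\le2(1+\|D_i\|)/\mu$. ∎

**Theorem 1.** Under Assumptions 1–3, for every list with congestion $\alpha$ and every $m\ge1$, the algorithm of Section 3 has rate $\gamma$ and bandwidth at most $(\alpha\chi+K'/m)R$, where $K'$ does not depend on $m$.

*Proof.* We first show that at the start of every Newton frame and every repair, player $i$ knows $D_ix$ and
$$\|F(x)\|_\infty\le r,\qquad\text{hence}\qquad\|x-x^*\|\le\sqrt n\,r/\mu.\tag{5}$$
This holds initially. In a Newton frame, Lemma 2 and (3) give
$$\|\Delta q-v\|_\infty\le(K+1)\Delta,\qquad\|\hat y_i/\Delta-D_iq\|_\infty<Q/2.\tag{6}$$
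So $D_iq$ is recovered exactly, and (N3) preserves (5).

In (R1), all players know the increment, and one iteration $x\mapsto x^+$ satisfies
$$\|x^+-x^*\|\le\varrho\|x-x^*\|+(\mu/\theta^2)\sqrt n\,\beta r .$$
Thus $F(x)/r$ stays bounded by a known constant, and by (4) the bound (5) holds with $r/2$ at the end. The difference quotients in (R2) are bounded by $\theta$. Consequently no quantizer saturates, and a repair takes a fixed number of frames.

Next we show that only finitely many repairs occur. Let $A^*$ be the Jacobian of $F$ at $x^*$. Assumptions 1 and 2 give $A^*\in\mathcal A$, $A^*+A^{*T}\succeq2\mu I$ and $\|A^*\|\le\theta$. By (5) and (6), the points $x$, $x+\Delta q$ and $x+re_j$ lie within a fixed multiple of $r$ from $x^*$. By Assumption 3 there is therefore $r_0>0$ such that, whenever $r\le r_0$,

- the unrounded matrix in (R2) is within $\delta/2$ of $A^*$ in the Frobenius norm;
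- $\|F(x+\Delta q)-F(x)-A^*\Delta q\|\le2^{-m}r/4$.

Rounding in (R2) adds at most $\delta/2$, and projection does not increase the distance to $A^*$. A repair that ends with $r\le r_0$ thus produces a matrix within $\delta\le\mu/2$ of $A^*$. This matrix lies in $\mathcal A_+$ and becomes $A$. In every later Newton frame, $F(x)=-Av$ and $\|v\|\le2\sqrt n\,r/\mu$, so
$$\begin{aligned}\|F(x+\Delta q)\|&\le\|(A^*-A)v\|+\|A^*(\Delta q-v)\|+2^{-m}r/4\\&\le\left(\tfrac14+\tfrac12+\tfrac14\right)2^{-m}r .\end{aligned}$$
All later tests pass. Since every repair halves $r$ and $r$ never increases, the number of repairs is finite. In all but finitely many frames $r$ is multiplied by $2^{-m}=2^{-RT}$, and (5) gives the rate $\gamma$.

Finally, the tree edge $a$ carries at most $d(S_a)\le\chi|\partial S_a|$ entries toward $S_a$. Averaged over one period, a link therefore carries at most $\alpha\chi(m+m_0+K)$ bits per frame for (N1). The number of flooding slots per frame does not depend on $m$. Dividing by $T$ proves the bandwidth bound. ∎

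### 4.2 Quantitative analysis on bandwidth

A player is only asked to find its own action. The next lemma shows that, on suitable games, it must nevertheless learn the outside quantities on which its cost depends.

Replacing $J_i(x)$ by $\lambda^2J_i(x/\lambda)$ rescales $x^*$ and preserves $D,\mu,\theta$. For lower bounds we may therefore assume $M=2\sqrt n$. Fix a set $\mathcal F$ of players. For $i\in\mathcal F$, let $\psi_i:\mathbb R^{\nu_i}\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]^{\nu_i}$ and supported in $(-1,1)^{\nu_i}$. Define
$$f_i(y)=\varepsilon_0\sum_{\ell\ge1}\frac{2^{-\ell}}{\ell^2}\sum_{z\in\mathbb Z^{\nu_i}}\omega_{i,\ell,z}\,\psi_i(2^\ell y-z),$$
where the $\omega_{i,\ell,z}$ are independent and uniform on $[-1,1]$. Put $f_i=0$ for $i\notin\mathcal F$. Let $\xi$ be uniform on $[0,1)^n$ and independent of $f=(f_i)$, and consider the random game
$$J_i(x)=\frac{\mu+\theta}{4}\,\big\|x_i-\xi_i-f_i(D_ix)e_1\big\|^2.\tag{7}$$
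The series for $f_i$ and for its gradient converge uniformly, and both sums are $O(\varepsilon_0)$. Since $\mu<\theta$, we can fix $\varepsilon_0>0$ so small that every realization is admissible.

Call $S\subseteq\mathcal F$ *closed* if $D_{S,\mathcal F\setminus S}=0$.

**Lemma 3.** Run an algorithm of finite bandwidth and rate $\gamma$ on the game (7). Fix $\kappa\in(0,1)$ and a closed set $S$, and let $Y_S$ be the bits that enter $S$ up to time $\ell/(\kappa R)$. Then, as the integer $\ell$ tends to infinity,
$$H\big(\lfloor2^\ell D_{S,S^c}\,\xi_{S^c}\rfloor\ \big|\ Y_S,\xi_S,f\big)=o(\ell).$$

The proof is in the Appendix.

**Theorem 2.** For every connected graph and every interaction pattern, under Assumptions 1–3,
$$\chi\,\gamma\log_2e\ \le\ \mathcal B^*(\gamma)\ \le\ (c\log_2N)\,\chi\,\gamma\log_2e,$$
where $c$ is the absolute constant of Lemma 1. If $\mathcal G$ is a tree, then $\mathcal B^*(\gamma)=\chi\gamma\log_2e$.

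*Proof.* For the upper bounds, let $m\to\infty$ in Theorem 1, with $\alpha=c\log_2N$ in general and $\alpha=1$ on a tree.

For the lower bound, fix $S$ and take $\mathcal F=S$, so that $S$ is closed. Some $d(S)$ entries of $D_{S,S^c}\xi_{S^c}$ have a bounded joint density. The quantized vector in Lemma 3 therefore has entropy at least $d(S)\ell-O(1)$, and it is independent of $(\xi_S,f)$. Lemma 3 gives
$$d(S)\ell\le H(Y_S)+o(\ell)\le|\partial S|\,\frac{\mathcal B\ell}{\kappa R}+o(\ell).$$
Let $\ell\to\infty$ and then $\kappa\to1$. ∎

**Corollary 1.** Suppose that $n_i\le\nu$ and that $D_i$ selects the actions of the neighbors of $i$, for every $i$. Under Assumptions 1–3, $\mathcal B^*(\gamma)\le c\nu R\log_2N$. If $\nu=1$, then also $\mathcal B^*(\gamma)\ge R$.

*Proof.* At most $|\partial S|$ players outside $S$ have a neighbor in $S$, so $\chi\le\nu$. For $\nu=1$, singletons give $\chi=1$. ∎

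The algorithm of Section 3 uses different links in different frames, so its traffic comes in bursts. A residue number system removes the bursts at a polylogarithmic cost.

**Theorem 3.** There is an absolute constant $c'$ with the following property. Under Assumptions 1–3, for every $\mathcal B>c'\chi R\log_2^4N$ there is an algorithm of rate $\gamma$ in which consecutive bits on each link are at least $1/\mathcal B$ seconds apart.

*Proof.* Use the $p$ trees of Lemma 1(b), with congestion $\alpha=O(\log^3N)$. They define the same recursion (1)–(2), in which an input passes through at most $\Lambda=O(\log N)$ matrix multiplications. We change only (N1).

Put $k=m+m_0$. Round the entries of $b/r$ and of all coefficient matrices to multiples of $2^{-k}$, and do not round the messages. All these entries are bounded independently of $k$ and $A$. The outputs, multiplied by $r$, thus have error $O(\Delta)$, and the convergence proof of Theorem 1 applies after enlarging $K$.

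Multiplied by $2^{(\Lambda+1)k}$, the outputs are integers of $(\Lambda+1)k+O(1)$ bits. Let $s$ synchronous hops suffice to complete the recursion on each tree. For large $m$, choose $sp$ distinct odd primes of $(\Lambda+1)k/(sp)+O(1)$ bits each, with a product large enough that the residues determine these integers. The recursion is exact over $\mathbb Z[1/2]$, so it can be run modulo each prime separately.

Form $s$ batches of $p$ primes, and within a batch use each tree for one prime. In total, one batch puts at most $\alpha\chi(\Lambda+1)k/s+O(1)$ bits on a link. Start one batch per time slot, and let every batch advance one hop per slot. The active batches are at different hops, so in one slot a link carries no more than the total of one batch. All batches finish within $2s$ slots.

Including the flooding, a frame needs at most $(2\alpha\chi(\Lambda+1)m+O(1))/\mathcal B$ seconds. This is at most $T=m/R$ if $\mathcal B>2\alpha\chi(\Lambda+1)R$ and $m$ is large. ∎

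### 4.3 Limits of the cut bound

In a *leader pattern*, all actions are scalar and some players, called leaders, have $D_j=0$. For every other player $i$, the matrix $D_i$ selects a possibly empty set of leaders, which $i$ is said to *want*.

Let $\mathcal F$ be the set of non-leaders, so that each of its singletons is closed. Run an algorithm of rate $\gamma$ and finite bandwidth $\mathcal B$ on (7) up to time $\ell/(\kappa R)$. For each leader put $U_j=\lfloor2^\ell\xi_j\rfloor$. Let $\Omega$ consist of $f$, the $\xi_i$ of the non-leaders, and the fractional parts of the $2^\ell\xi_j$ of the leaders. In this subsection all entropies and functional dependences are conditional on $\Omega$. The following facts hold.

(L1) The $U_j$ are independent uniform strings of $\ell$ bits.

(L2) Each transmitted bit is a function of the bits its sender received earlier and, if the sender is a leader $j$, of $U_j$.

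(L3) Each link carries at most $(\mathcal B/(\kappa R)+o(1))\ell$ bits.

(L4) Given the bits a player receives, the strings it wants have entropy $o(\ell)$. This is Lemma 3.

**Theorem 4.** For arbitrarily large $N$ there are a planar graph and a leader pattern with $1\le\chi\le4$ for which, under Assumptions 1–3,
$$\mathcal B^*(\gamma)\ge\tfrac1{24}(\log_2N)\,\chi\,\gamma\log_2e .$$

*Proof.* **Step 1: the instance.** A *block* of level $0$ is an edge, and its ends are its poles. A *strand* of level $k$ consists of two blocks of level $k-1$ joined in series at a vertex, which is said to have level $k$. A block of level $k$ consists of two such strands in parallel.

Take a block of level $L\ge1$ with a pole $s$. For $k=1,\dots,L$, attach a group of $2^k$ leaders to $s$ as leaves, and let every vertex of level $k$ want group $k$. The graph is planar, and $N=\frac23(4^L-1)+2^{L+1}\le8^L$.

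If $s\in S$, then $d(S)$ is at most the number of leaders outside $S$, which is at most $|\partial S|$. Equality holds when $S^c$ is one leader, so $\chi\ge1$.

If $s\notin S$ and $d(S)>0$, let $k$ be the highest level occurring in $S$. Then $d(S)<2^{k+1}$. A vertex of level $k$ is connected to $s$ by a chain of blocks of levels at least $k-1$, and $S$ separates the poles of one of them. The poles of a block of level $j$ are joined by $2^j$ edge-disjoint paths, so $|\partial S|\ge2^{k-1}$. Hence $\chi\le4$.

It remains to prove $\mathcal B\ge LR/2$.

**Step 2: the information carried by a block.** Number all transmitted bits chronologically as $Y_1,Y_2,\dots$. For an index set $I$, write $Y_I^{<a}$ for its bits with index less than $a$. Let $U^k$ be the strings of group $k$.

For a block or strand $B$ with pole $u$, let $O(B,u)$ index the bits that $u$ sends into $B$. A set $I$ of indices of bits on the links of $B$ is a *key* for $(B,u)$ if every bit $Y_a$ that $u$ receives from $B$ is determined by the bits of $I\cup O(B,u)$ with index at most $a$. Its *$k$-cost* is
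$$\sum_{a\in I}H\big(Y_a\ \big|\ Y^{<a}_{I\cup O(B,u)},U^1,\dots,U^k\big).$$
For $B$ of level $k$, let $w(B)$ be the least total $k$-cost of two keys, one for each pole. Let $w_k$ be the maximum of $w(B)$ over blocks of level $k$. By (L3),
$$w_0\le2\mathcal B\ell/(\kappa R)+o(\ell).$$

**Step 3: each level reduces it.** Consider a strand of level $k$ with poles $u,u'$ and middle vertex $v$. Let $B$ be its block between $u$ and $v$, and $B'$ its block between $v$ and $u'$. Take optimal keys for both blocks. Let $C_{\rm out}$ be the total cost of the keys at $u$ and $u'$, and let $C_{\rm in}$ be the total cost of the keys $I$ for $(B,v)$ and $I'$ for $(B',v)$. Then $C_{\rm out}+C_{\rm in}\le2w_{k-1}$.

The keys at $u$ and $u'$ are also keys for the strand, and further conditioning does not raise their cost. Thus
$$w(\text{strand})\le C_{\rm out}.\tag{8}$$

By (L2) and induction on the index, the bits of $I\cup I'$ up to any index determine all bits that $v$ sends or receives up to that index. The chain rule therefore gives $H(Y_{I\cup I'}\mid U^1,\dots,U^{k-1})\le C_{\rm in}$. By (L1) and (L4), the conditional mutual information between $Y_{I\cup I'}$ and $U^k$ is $2^k\ell-o(\ell)$. Hence
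$$H(Y_{I\cup I'}\mid U^1,\dots,U^k)\le C_{\rm in}-2^k\ell+o(\ell).\tag{9}$$

Next, the bits of $I'\cup O(B,u)$ up to any index determine all bits on $B$ and all bits at $v$ up to that index. This is again an induction. A bit sent by $u$ into $B$ is given. A bit sent by $v$ or by an interior vertex of $B$ is determined by (L2). A bit that $v$ receives from $B'$ is determined because $I'$ is a key.

So $I'$ is a key for the strand at $u$. Since $I$ indexes bits on $B$, its $k$-cost is at most
$$\sum_{a\in I'}H\big(Y_a\mid Y^{<a}_{I\cup I'},U^1,\dots,U^k\big).$$
Symmetrically, $I$ is a key for the strand at $u'$, with the corresponding sum over $a\in I$. The two sums add up to the left side of (9). Therefore
$$w(\text{strand})\le C_{\rm in}-2^k\ell+o(\ell).\tag{10}$$

Averaging (8) and (10) gives $w(\text{strand})\le w_{k-1}-2^{k-1}\ell+o(\ell)$. The union of keys for two parallel strands is a key for their block, and it costs at most the sum of their costs. Thus
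$$w_k\le2w_{k-1}-2^k\ell+o(\ell),\qquad\text{and so}\qquad0\le2^{-L}w_L\le w_0-L\ell+o(\ell).$$
Letting $\ell\to\infty$ and then $\kappa\to1$ gives $\mathcal B\ge LR/2$. ∎

One may still hope for an exact formula more refined than $\chi$. Let $\overline\Gamma{}^*_k$ be the closure of the set of joint-entropy vectors of $k$ finite-valued random variables. It is a convex cone, so it also contains all limits of scaled conditional entropy vectors. Yashfe [21, Theorem 1] proved that no procedure decides, given $k$ and an integer vector $h=(h(I))_{I\subseteq\{1,\dots,k\}}$, whether $h\in\overline\Gamma{}^*_k$.

**Theorem 5.** Fix $\gamma$, $M$ and $\mu<\theta$. No procedure decides, given a connected graph and a leader pattern, whether $\mathcal B^*(\gamma)=\gamma\log_2e$ under Assumptions 1–3.

*Proof.* **Step 1: the reduction.** We may assume that $h$ is a polymatroid, since otherwise $h\notin\overline\Gamma{}^*_k$. Elements with $h(\{i\})=0$ can be deleted, so assume that $k\ge1$ and all $h_i:=h(\{i\})$ are positive. Put $h_0=h(\{1,\dots,k\})$.

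We first build a directed acyclic network. Source nodes hold a message $X$ of size $h_0$ and messages $V_i$ of size $h_i$. For each nonempty $I$ and each $i$ there are three kinds of variables:

- $Z_I$, of size $h(I)$, with parent $X$, where we write $Z_i=Z_{\{i\}}$;
- $C_I$, of size $h_0-h(I)$, with parent $X$, omitted if its size is zero;
- $E_i$, of size $h_i$, with parents $Z_i$ and $V_i$.

Each variable has an encoder node and a repeater node, joined by an arc of its size. A node *reads* a message or variable through an arc of that size from its source or repeater. Encoders read their parents. There are also three kinds of sinks:

(a) for each $I$, one that reads $(Z_i)_{i\in I}$ and $C_I$ and wants $X$;

(b) for each $I$ and $i\in I$, one that reads $E_i$ and $Z_I$ and wants $V_i$;

(c) for each $i$, one that reads $E_i$, $V_i$ and $C_{\{i\}}$ and wants $X$.

For every arc $w\to w'$, add a *filler* message of the size of the arc, held by $w'$ and wanted by $w$. Fillers will occupy the reverse directions of the links.

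Now make each node a player. Replace each arc of size $\sigma$ by $\sigma$ undirected paths of length two through new relay players. Represent each message or filler of size $\sigma$ by $\sigma$ leaders attached as leaves to its holder. This gives a connected graph and a leader pattern. Cutting off one leader shows $\chi\ge1$, so $\mathcal B^*(\gamma)\ge R$. We show that equality holds exactly when $h\in\overline\Gamma{}^*_k$.

**Step 2: $h\in\overline\Gamma{}^*_k$ implies equality.** Fix a small $\eta>0$. Choose $k$ random variables with rational probabilities whose joint entropies are within $\eta$ of $h$. For a large multiple $\lambda$ of the common denominator, let $\mathcal X$ be the set of sequences of length $\lambda$ with exactly this empirical distribution. The projection of $\mathcal X$ onto the components in $I$ has $2^{\lambda(H_I+o(1))}$ elements, where $H_I$ is the corresponding joint entropy. By symmetry, all fibres of this projection have equal size.

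Give each leader $\ell=\lfloor(1-2\eta)\lambda\rfloor$ bits. Then $X$ can be identified with an element of $\mathcal X$. Let $Z_I$ be its projection, $C_I$ its position in the fibre, and $E_i$ the bitwise sum modulo two of $Z_i$ and $V_i$, padded with zeros. All sinks decode without error. A variable of size $\sigma$, including $\sigma=0$, has at most $\sigma\ell+O(\eta\ell)$ bits, and the excess bits are flooded. Fillers travel backward along their arcs. Each link thus carries $(1+O(\eta))\ell$ bits.

In an admissible game, each leader knows $x_j^*$ from its own cost. In each frame of length $\ell/R$ it feeds the next $\ell$ binary digits of $(x_j^*+M)/(2M)$ into this code. Every other player plays its best response to the decoded values. Best responses are $(\theta/\mu)$-Lipschitz, so the rate is $\gamma$. Letting $\eta\to0$ gives $\mathcal B^*(\gamma)=R$.

**Step 3: equality makes the network act as a directed one.** Suppose that $\mathcal B^*(\gamma)=R$. Merge each node with its leaders and with the relays of its outgoing arcs. Each arc then has a forward and a backward transcript. Divide the joint entropies of all messages, fillers and transcripts by $\ell$. Pass to a convergent subsequence along which $\mathcal B\to R$, $\kappa\to1$, and $\ell$ grows fast enough for the error terms in (L3) and (L4) to vanish.

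Denote the limit again by $H$. It satisfies the Shannon inequalities, and "determined" now means zero conditional entropy. By (L1)–(L4):

- messages and fillers are independent, with entropies equal to their sizes;
- a transcript has entropy at most the size of its arc;
- what a node sends or wants is determined by what it holds and receives.

Order the nodes topologically. For a node $w$, let $\Phi_w$ be the fillers it wants and $B_w$ the backward transcripts it receives, so $H(B_w)\le H(\Phi_w)$. Let $G_w$ consist of its source message, if any, its incoming forward transcripts, and all $\Phi_{w'}$ with $w'<w$. The last part includes the fillers that $w$ holds.

We claim that everything $w$ sends is determined by $X$, the $V_i$, and the $\Phi_{w'}$ with $w'\le w$. If this holds for the earlier nodes, then $G_w$ is independent of $\Phi_w$. Since $(B_w,G_w)$ determines $\Phi_w$,
$$H(B_w\mid G_w,\Phi_w)=H(B_w\mid G_w)-H(\Phi_w)\le0.\tag{11}$$
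This proves the claim for $w$, so (11) holds at every node.

Let $H'$ be $H$ conditioned on all fillers. By (11), under $H'$ whatever a node sends or wants is determined by its source message and its incoming forward transcripts.

**Step 4: recovering $h$.** Let $Z_I,C_I,E_i$ now denote the forward transcripts from encoders to repeaters. Under $H'$ each is determined by its parents. Sink (a) gives
$$H'\big((Z_i)_{i\in I}\big)\ge h(I).$$
Sink (b) with $I=\{i\}$ gives $h_i=H'(V_i\mid X)\le H'(E_i\mid X)\le H'(E_i)\le h_i$, so $E_i$ is independent of $X$. Sink (c) gives $H'(X\mid E_i,V_i)\le h_0-h_i$, whereas
$$H'(X\mid E_i,V_i,Z_i)=H'(X\mid Z_i)\ge h_0-h_i .$$
As $X$ determines $Z_i$, the difference of these two entropies is $H'(Z_i\mid E_i,V_i)$, which must therefore vanish.

By sink (b), $(E_i,Z_I)$ then determines $Z_i$ for $i\in I$. Since $E_i$ is independent of $(Z_i,Z_I)$, already $Z_I$ determines $Z_i$. Hence $H'((Z_i)_{i\in I})\le H'(Z_I)\le h(I)$. So $h$ is the restriction of $H'$ to $Z_1,\dots,Z_k$, and $h\in\overline\Gamma{}^*_k$. ∎

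**Remark 2.** Theorem 5 concerns the exact value. It does not rule out approximating $\mathcal B^*(\gamma)$ more closely than Theorem 2 does, by quantities other than $\chi$.

## 5 An example

In the energy consumption game of [1, 2], each player's cost depends on its own consumption and on the total consumption. In [1] the actions lie in $\mathbb R^3$, so $d(S)=3$ for every nontrivial cut. On any tree, Theorem 2 shows that the admissible games with this pattern have minimum bandwidth exactly $3\gamma\log_2e$, whatever the number of players. Using a spanning tree, the same value is an upper bound on every connected graph.

Suppose instead that consumption is scalar and prices are local, so that each cost depends only on the neighbors' actions. Then $\chi=1$. On a ring, a spanning path is a virtual tree with congestion $2$, which gives
$$\gamma\log_2e\le\mathcal B^*(\gamma)\le2\gamma\log_2e .$$
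On any connected $3$-regular graph, Corollary 1 gives $O(\gamma\log N)$. By contrast, an algorithm that must work when every cost may depend on all actions faces $\chi\ge(N-1)/3$ on such a graph. It needs at least $\frac13(N-1)\gamma\log_2e$ bits per second.

## 6 Conclusions

For strongly monotone Lipschitz games whose game mapping is differentiable at the NE, the ranks of the interaction across the cuts of the network determine the minimum average bandwidth within a factor $O(\log N)$, and exactly on trees. For general patterns this factor is tight, and equality with $\gamma\log_2e$ is undecidable.

The results concern the asymptotic rate. The transient of the algorithm depends on the size and conditioning of the game and on the remainder in Assumption 3. We have not determined whether the logarithm is needed when players interact exactly with their neighbors, nor the best power of the logarithm in Theorem 3.

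## 7 Appendix

We prove Lemma 3. Fix $i\in S$, and put $\zeta=\xi_{S^c}$ and $Z=\lfloor2^\ell D_{i,S^c}\zeta\rfloor$. By subadditivity it suffices to show $H(Z\mid Y_S,\xi_S,f)=o(\ell)$. The constants $C_1,C_2,C_3$ below depend neither on $\ell$ nor on the realization.

Choose $\kappa'\in(1,1/\kappa)$, and put $\varepsilon=2^{-\kappa'\ell}$ and $t=\ell/(\kappa R)$. Every realization satisfies $\|x(t)-x^*\|=O(2^{-\ell/\kappa})$. Hence the event $\mathcal E=\{\|x(t)-x^*\|\le\varepsilon\}$ has probability tending to one.

**Step 1: records are rectangles.** Condition on $\xi_S$ and on all coefficients of $f$ except $\omega=(\omega_{i,\ell,z})_z$. The remaining variables $\omega$ and $\zeta$ are independent. The first enters only a cost inside $S$, and the second only costs outside $S$.

Let $\bar x_S$ be $x_S(t)$ with entries clipped to $[-M,M]$ and rounded to $\varepsilon\mathbb Z$. The *record* $\pi$ consists of $\bar x_S$ and of all bits crossing $\partial S$ up to time $t$. It is a function of $(Y_S,\xi_S,f)$. Since the bandwidth is finite, it takes at most $2^{C_1\ell}$ values.

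By induction over the transmissions, a given record occurs exactly when two conditions hold. First, the players in $S$, fed with its entering bits, produce its leaving bits and $\bar x_S$. Second, the players in $S^c$, fed with its leaving bits, produce its entering bits. The first condition involves only $\omega$. The second says that $\zeta$ lies in a set $\Xi_\pi$ that does not depend on $\omega$.

We discard records for which $\Xi_\pi$ is null. Given $\omega$ and $\pi$, the vector $\zeta$ then has the uniform law $\lambda_\pi$ on $\Xi_\pi$.

**Step 2: one record rarely fits many distant points.** Since $S$ is closed, the first coordinate of $x_i^*$ satisfies
$$x^*_{i,1}=\xi_{i,1}+f_i(D_{i,S}x_S^*+D_{i,S^c}\zeta).$$
Put $y_\pi(\zeta)=D_{i,S}\bar x_S+D_{i,S^c}\zeta$. On $\mathcal E$ we have
$$\big|f_i(y_\pi(\zeta))+\xi_{i,1}-\bar x_{i,1}\big|\le C_2\varepsilon.\tag{12}$$
For given $\pi$ and $\omega$, call $\zeta$ *matched* if (12) holds. Call $\zeta$ and $\zeta'$ *far* if $\|D_{i,S^c}(\zeta-\zeta')\|_\infty>2^{1-\ell}$.

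Fix $\pi$ and pairwise far points $\zeta_1,\dots,\zeta_L$. Let $z_j$ be a lattice point nearest to $2^\ell y_\pi(\zeta_j)$. The bump of scale $\ell$ centred at $z_j$ equals $1$ at $y_\pi(\zeta_j)$ and $0$ at the other $L-1$ points. Given all coefficients except the $\omega_{i,\ell,z_j}$, the values $f_i(y_\pi(\zeta_j))$ are thus independent and uniform on intervals of length $2\varepsilon_0\ell^{-2}2^{-\ell}$. The probability over $\omega$ that all $L$ points are matched is at most $\rho^L$, where
$$\rho=C_3\,\ell^2\,2^{-(\kappa'-1)\ell}.$$

**Step 3: a union bound over records.** Fix an integer $L>C_1/(\kappa'-1)$. Let $g_\pi(\omega)$ be the probability that $L$ independent samples from $\lambda_\pi$ are matched and pairwise far. Step 2 and Fubini's theorem give $\mathbb E\,g_\pi(\omega)\le\rho^L$.

Call $\omega$ *good* if $g_\pi(\omega)<\ell^{-L}$ for every $\pi$. By Markov's inequality,
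$$\Pr(\omega\text{ is not good})\le2^{C_1\ell}(\ell\rho)^L\longrightarrow0 .$$

**Step 4: a short list contains $Z$.** Let $\omega$ be good and fix $\pi$. There is a set of fewer than $L$ points such that the matched points far from all of them have $\lambda_\pi$-measure less than $1/\ell$. Otherwise, drawing the samples one at a time would give $g_\pi(\omega)\ge\ell^{-L}$.

The points that are not far from a given point produce at most $5^{\nu_i}$ values of $Z$. Consider the list of the $L5^{\nu_i}$ most likely values of $Z$ under $\lambda_\pi$. It misses $Z$ with probability at most $1/\ell+\lambda_\pi(\text{not matched})$. Averaging over all variables and using (12), it misses $Z$ with probability at most
$$\Pr(\omega\text{ is not good})+1/\ell+\Pr(\mathcal E^c)=o(1).$$
Since $Z$ takes $2^{O(\ell)}$ values, Fano's inequality yields
$$H(Z\mid Y_S,\xi_S,f)\le1+\log_2(L5^{\nu_i})+o(1)\cdot O(\ell)=o(\ell).\qquad∎$$
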